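# Possible Limit Distributions of the Diagonal Entries of the Resolvent of a Rotationally Invariant Non-Hermitian Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inside the spectrum of a large complex Ginibre matrix, a diagonal entry of the resolvent $(z\mathbf 1-\mathbf M)^{-1}$ follows a complex Student law. Bousseyroux, Bouchaud and Potters, who proved this, conjectured the same law for general rotationally invariant matrices, with a width $\beta$ fixed by the mean self-overlap of the eigenvectors.

We show what survives in this generality. For a rotationally invariant ensemble with a limiting density $\rho$ in the plane, and for almost every $z$ with $\rho(z)>0$, the limit law, if it exists, is a Gaussian scale mixture centred at the Stieltjes transform. Conversely, every measurable family of such mixtures occurs, at almost every $z$, for matrices of norm at most $2$ that obey the circular law. If the eigenvalues do not cluster and the rescaled self-overlaps converge in law, their limiting mean bounds the tail from below, but does not determine it. Among ensembles with exactly the Ginibre eigenvalues, and with every Ginibre self-overlap up to a relative error $N^{-1/5}$, a Student law of width $\beta(z)$ can occur almost everywhere if and only if $\beta(z)\ge 1-|z|^2$ almost everywhere. The conjecture is therefore false, and the Ginibre ensemble is extremal.

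## 1 Introduction

Let $\mathbf M$ be an $N\times N$ random matrix with eigenvalues $\lambda_1,\dots,\lambda_N$. Its resolvent and its Stieltjes transform are
$$\mathbf G(z)=(z\mathbf 1-\mathbf M)^{-1},\qquad \mathfrak g^N(z)=\frac1N\operatorname{Tr}\mathbf G(z).$$
We call $\mathbf M$ *rotationally invariant* if its law is unchanged by unitary conjugation. We say that it has *limiting density* $\rho$ if $N^{-1}\sum_k\delta_{\lambda_k}$ converges weakly, in probability, to a deterministic probability measure $\rho(z)\,d^2z$ on $\mathbb C$. We then write $\mathfrak g(z)=\int\rho(\lambda)(z-\lambda)^{-1}d^2\lambda$.

Inside the spectrum, the entry $\mathbf G_{11}(z)$ need not concentrate. In the Hermitian case one finds a Cauchy law. Aizenman and Warzel [1] explained why that law is so insensitive to the model, by relating it to Boole's identity for rational functions with real poles.

Now let $\mathbf M$ be a complex Ginibre matrix, with independent centred complex Gaussian entries of variance $1/N$. Bousseyroux, Bouchaud and Potters [3, Theorem 2.2] proved that, for each $z$ in the open unit disk $\mathbb D$, the law of $\mathbf G_{11}(z)$ converges to the complex Student law with density
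$$\omega\in\mathbb C\mapsto\frac1\pi\frac{\beta}{(\beta+|\omega-c|^2)^2},\tag{1}$$
with centre $c=\bar z$ and width $\beta=1-|z|^2$.

They connected this width with the eigenvectors. When the eigenvalues are simple, choose unit right and left eigenvectors $r_k,l_k$ with $l_j^*r_k=\delta_{jk}/\kappa_k$ and $\kappa_k\ge1$. Then
$$\mathbf G(z)=\sum_{k=1}^N\frac{\kappa_k\,r_kl_k^*}{z-\lambda_k},\tag{2}$$
and $\mathcal O_{kk}=\kappa_k^2$ is the *self-overlap* of Chalker and Mehlig [4]. Let $\tilde{\mathcal O}(z)$ be the limiting density of the measure $\mathbb E\,N^{-2}\sum_k\mathcal O_{kk}\delta_{\lambda_k}$. For Ginibre matrices it equals $(1-|z|^2)/\pi$.

Conjecture 5.1 of [3] asserts that (1) is the limit for every rotationally invariant matrix with a non-pathological limiting density, with $c=\mathfrak g(z)$ and $\beta=\pi\tilde{\mathcal O}(z)$. It is supported there by simulations, and by a heuristic that keeps only the eigenvalue nearest to $z$ in (2).

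Is any part of this statement as robust as the Cauchy law? Do the eigenvalues and the self-overlaps determine the limit, or at least its tail?

We find that two features survive, at almost every point where $\rho>0$ and a limit exists. The limit is a Gaussian variable with a random variance. Its tail is at least as heavy as conjectured, provided that the eigenvalues do not cluster and that $\mathcal O_{kk}/N$ converges in law and is uniformly integrable. We then construct examples in which the variance has any prescribed law, and others in which the tail is heavier than conjectured. The latter have the same eigenvalues as a Ginibre matrix and asymptotically the same self-overlaps, one by one.

We know of no earlier result on the conjecture in its stated generality. The law of the Ginibre self-overlaps is due to Bourgade and Dubach [2] and Fyodorov [5], and its universality for independent entries to Osman [10]. The law of $x^*\mathbf Ax$ for a uniform unit vector $x$ is the numerical measure of Gallay and Serre [6]. Its limits for Hermitian $\mathbf A$ were classified by Olshanski and Vershik [9]. For a general $\mathbf A$ these limits are not Gaussian mixtures. What is special here is that a resolvent is almost nilpotent at most points of the bulk. We deduce this from its degree as a rational function, an idea familiar from Spijker's lemma [12].

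Section 2 describes the possible limit laws and the amount of non-normality that the Student law requires. Section 3 treats the tails, and Section 4 collects the conclusions. All proofs are in the appendix.

## 2 The possible distributions of the diagonal elements

Throughout, $\xi$ is a standard complex Gaussian variable and $\mathcal E,\mathcal E'$ are exponential variables of mean $1$, all independent of one another and of everything else. For a random variable $Y\ge0$, we denote by $\mathcal N_{\mathbb C}(c,Y)$ the law of $c+\sqrt Y\xi$, and call it a *Gaussian mixture*. The Student law (1) is $\mathcal N_{\mathbb C}(c,\beta/\mathcal E)$.

The first theorem makes no assumption on the norm, the eigenvectors or the local eigenvalue statistics.

**Theorem 2.1.** *Let $\mathbf M$ be rotationally invariant with limiting density $\rho$, and put*
$$Y_N(z)=\frac1N[\mathbf G(z)^*\mathbf G(z)]_{11}.$$
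*Let $\Delta_N(z)$ be the Kolmogorov distance on $\mathbb C=\mathbb R^2$ between the law of $\mathbf G_{11}(z)-\mathfrak g^N(z)$ and $\mathcal N_{\mathbb C}(0,Y_N(z))$. Then*
$$\int\Delta_N(z)\rho(z)\,d^2z\underset{N\to\infty}{\longrightarrow}0.\tag{3}$$
*Consequently, at almost every $z$ where $\rho(z)>0$ and $\mathbf G_{11}(z)$ converges in law, the limit is $\mathcal N_{\mathbb C}(\mathfrak g(z),Y_z)$ for some random variable $Y_z\ge0$.*

The proof rests on an inequality valid for every $N\times N$ matrix and every $T>0$, in which $\|\cdot\|_2$ is the Hilbert–Schmidt norm:
$$\int_{\mathbb C}\frac{T^2\,\|\mathbf G(z)^2\|_2^2}{(T^2+\|\mathbf G(z)\|_2^2)^2}\,d^2z\le\pi N.\tag{4}$$
It takes the place of Boole's identity, and forces $\|\mathbf G^2\|_2\ll\|\mathbf G\|_2^2$ at most points of the bulk.

The next theorem shows that nothing can be said about the law of $Y_z$. By a *variance profile* we mean a family $(Y_z)_{z\in\mathbb D}$ of finite nonnegative random variables whose laws depend measurably on $z$.

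**Theorem 2.2.** *Let $(Y_z)$ be a variance profile and let $1\le\ell_N\to\infty$. There is a rotationally invariant $\mathbf M$ with limiting density $\pi^{-1}1_{\mathbb D}$ such that, almost surely, its eigenvalues are simple and*
$$\|\mathbf M\|\le2,\qquad\max_k\mathcal O_{kk}\le\ell_N,$$
*and such that $\mathbf G_{11}(z)\xrightarrow{\mathcal L}\mathcal N_{\mathbb C}(\bar z,Y_z)$ for almost every $z\in\mathbb D$.*

Taking $Y_z=(1-|z|^2)/\mathcal E$ reproduces the Ginibre limit with self-overlaps that grow as slowly as we wish, instead of being of order $N$. Some growth is necessary.

**Theorem 2.3.** *Let $\mathbf M$ be rotationally invariant, with simple eigenvalues and limiting density $\rho$. Suppose that $\mathbf G_{11}(z)$ converges to a Student law of positive width for all $z$ in a subset of $\{\rho>0\}$ of positive area. Then $N^{-1}\sum_k\sqrt{\mathcal O_{kk}}\to\infty$ in probability.*

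**Remarks**

- The Kolmogorov distance is scale invariant. Thus (3) also describes the fluctuations when they tend to $0$ or to $\infty$.
- The restriction to $\rho(z)>0$ is needed. For a normal matrix with independent eigenvalues and $z$ outside their support, $\sqrt N(\mathbf G_{11}-\mathfrak g^N)$ is asymptotically Gaussian with the covariance of $1/(z-\lambda_1)$, which is in general not circular.
- A deterministic $Y_z>0$ gives a Gaussian limit. So neither the power-law tail nor the inversion symmetry emphasized in [3] follows from rotational invariance.

## 3 Analysis of tails for given self-overlaps

### 3.1 A lower bound

Assume that the eigenvalues are simple, and let $k$ be an independent uniform index in $\{1,\dots,N\}$. We use two hypotheses.

**(A)** The pair $(\lambda_k,\mathcal O_{kk}/N)$ converges in law to a pair $(\lambda,S)\in\mathbb C\times[0,\infty)$, where $\lambda$ has a density $\rho$.

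**(B)** The eigenvalues do not cluster:
$$\lim_{\delta\to0}\limsup_{N\to\infty}\mathbb P\Big(\min_{j\ne k}|\lambda_j-\lambda_k|\le\frac{\delta}{\sqrt N}\Big)=0.$$

Put $\tilde{\mathcal O}_*(z)=\rho(z)\,\mathbb E[S\mid\lambda=z]$. This equals $\tilde{\mathcal O}(z)$ when $\mathcal O_{kk}/N$ is uniformly integrable. Ginibre matrices satisfy (A) and (B) with $\pi\tilde{\mathcal O}_*(z)=1-|z|^2$ on $\mathbb D$ (see Section 5.1).

**Theorem 3.1.** *Let $\mathbf M$ be rotationally invariant and satisfy (A) and (B). Suppose that $\mathbf G_{11}(z)\xrightarrow{\mathcal L}W_z$ for almost every $z$ in an open set $D$. Then, for almost every $z\in D$,*
$$\liminf_{r\to\infty}r^2\,\mathbb P(|W_z|\ge r)\ge\pi\tilde{\mathcal O}_*(z).\tag{5}$$

### 3.2 Matrices with the Ginibre eigenvalues and self-overlaps

We call a rotationally invariant $\mathbf M$ a *Ginibre twin* if it can be coupled with a complex Ginibre matrix $\mathbf X$ so that, almost surely, the two have the same eigenvalues and
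$$\left|\frac{\mathcal O_{kk}(\mathbf M)}{\mathcal O_{kk}(\mathbf X)}-1\right|\le N^{-1/5}\quad\text{for every }k.\tag{6}$$
A twin has the same $\rho$, $\mathfrak g$ and $\tilde{\mathcal O}$ as $\mathbf X$, so the conjecture predicts the same limit for both.

**Theorem 3.2.** *Let $(Y_z)$ be a variance profile and let $1\le\ell_N\to\infty$. There is a Ginibre twin with $\operatorname{rank}(\mathbf M-\mathbf X)\le\ell_N$ such that, for almost every $z\in\mathbb D$,*
$$\mathbf G_{11}(z)\xrightarrow{\mathcal L}\mathcal N_{\mathbb C}\Big(\bar z,\ \frac{1-|z|^2}{\mathcal E}+Y_z\Big).\tag{7}$$

Together, the two theorems identify exactly which Student laws can occur.

**Corollary 3.3.** *Let $\beta:\mathbb D\to(0,\infty)$ be measurable. The following are equivalent.*

1. *For some Ginibre twin, $\mathbf G_{11}(z)$ converges to the Student law of centre $\bar z$ and width $\beta(z)$ for almost every $z\in\mathbb D$.*
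2. *$\beta(z)\ge1-|z|^2$ for almost every $z\in\mathbb D$.*

**Remarks**

- Rank four already refutes the conjecture. For any nonnegative $h\in C_c^\infty(\mathbb D)$, the case $q=1$ of Section 5.6 gives a twin with $\operatorname{rank}(\mathbf M-\mathbf X)\le4$ for which (7) holds at *every* $z\in\mathbb D$, with $Y_z=h(z)^2\mathcal E'$.
- The nearest-eigenvalue heuristic misses a collective effect. Each residue of $\mathbf G_{11}$ has size $N^{-1/2}$. Corrections of size $N^{-1}$ are invisible in any one residue, but they sum to order one if their phases are aligned.
- If $\ell_N=o(N)$, the singular values of $z\mathbf 1-\mathbf M$ and $z\mathbf 1-\mathbf X$ have the same limiting distribution for every $z$. These distributions do not determine $\beta$ either.
- We do not bound the norm of our twins. If exact equality of the spectra is given up, (7) is also obtained as the limit for a direct sum of a Ginibre matrix and a block of size $o(N)$ and norm at most $2$, randomly rotated (end of Section 5.3).

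## 4 Summary

The table concerns rotationally invariant ensembles with a limiting density. Its statements hold at almost every point where $\rho>0$ and a limit law exists; the last row assumes that the limit exists almost everywhere in $\mathbb D$.

| What is known about $\mathbf M$ | What is forced | Why this is optimal |
|---|---|---|
| Nothing more | Gaussian mixture centred at $\mathfrak g(z)$ | Every mixture occurs, with $\lVert\mathbf M\rVert\le2$ |
| $N^{-1}\sum_k\sqrt{\mathcal O_{kk}}$ is bounded | The limit is not Student | Any divergent bound on $\max_k\mathcal O_{kk}$ allows Student |
| Ginibre twin | Tail amplitude at least $1-\lvert z\rvert^2$ | Every Student width $\beta\ge1-\lvert z\rvert^2$ occurs |

Our examples are built on purpose, and do not exclude the Student law for natural classes of models. They show that such a class cannot be described through eigenvalues and the asymptotics of self-overlaps alone. We have not determined all the non-Student limits of twins, and we have not addressed the conjecture of [3] on the trace.

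## 5 APPENDIX

### 5.1 Reminders

We write $\|\cdot\|_1$ for the trace norm, and $O_P,o_P$ for bounds in probability.

Conjugating by an independent Haar unitary matrix preserves eigenvalues and self-overlaps. It replaces $\mathbf G_{11}$ by $x^*\mathbf Gx$ and $[\mathbf G^*\mathbf G]_{11}$ by $\|\mathbf Gx\|^2$. Here $x=\eta/\|\eta\|$, where $\eta$ is an independent standard Gaussian vector of $\mathbb C^N$, so that $\|\eta\|^2/N=1+O_P(N^{-1/2})$. We always use this representation. In the constructions, this conjugation is applied at the end and provides the rotational invariance.

For a deterministic matrix $\mathbf B$,
$$\mathbb E|\eta^*\mathbf B\eta|^2=|\operatorname{Tr}\mathbf B|^2+\|\mathbf B\|_2^2.\tag{8}$$
If $\mathbf H$ is Hermitian, the $j$-th cumulant of $\eta^*\mathbf H\eta$ is $(j-1)!\operatorname{Tr}\mathbf H^j$. Hence $\mathbb E|\eta^*\mathbf B\eta|^4\le C\|\mathbf B\|_2^4$ when $\operatorname{Tr}\mathbf B=0$.

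For any points $\lambda,\lambda_1,\dots,\lambda_N$ and any $R,t>0$,
$$\int_{|z|<R}\frac{d^2z}{|z-\lambda|}\le2\pi R,\qquad\operatorname{area}\Big\{z:\Big|\sum_k\frac1{(z-\lambda_k)^2}\Big|>t\Big\}\le\frac{CN}t.\tag{9}$$
The second bound is the weak $(1,1)$ inequality for the singular integral with kernel $z^{-2}$ [13, Chapter II], applied to normalized indicators of disks shrinking to the $\lambda_k$.

Besides the limit (1), we use three facts about Ginibre matrices.

- **(G1)** The circular law holds. The eigenvalues form a determinantal process whose one-point function is at most $N/\pi$, and whose two-point function is at most the product of the one-point functions. This gives (B).
- **(G2)** Conditionally on $\lambda_k=z\in\mathbb D$, the variable $\mathcal O_{kk}/(N(1-|z|^2))$ converges in law to the density $s^{-3}e^{-1/s}$, which has mean $1$ [2, Theorem 1.1]. This gives (A).
- **(G3)** The matrices $\mathbf R=\sum_kr_kr_k^*$ and $\mathbf L=\sum_kl_kl_k^*$ satisfy $\|\mathbf R\|_2+\|\mathbf L\|_2=o_P(N)$.

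To see (G3), order the eigenvalues at random. The Schur form [2, Section 2.1] gives
$$|r_1^*r_2|^2=\frac{|T_{12}|^2}{|T_{12}|^2+|\lambda_1-\lambda_2|^2},$$
where $T_{12}$ is Gaussian with variance $1/N$. This tends to $0$ in mean, so $\mathbb E\|\mathbf R\|_2^2=\sum_{j,k}\mathbb E|r_j^*r_k|^2=o(N^2)$. The same argument for the adjoint matrix handles $\mathbf L$.

### 5.2 Proof of Theorem 2.1

We work under $\mathbb P\otimes\rho(z)d^2z$ and put $\mathbf A=\mathbf G(z)/\|\mathbf G(z)\|_2$. Then
$$\mathbf G_{11}-\mathfrak g^N=\frac{\|\mathbf G\|_2}N\,(Nx^*\mathbf Ax-\operatorname{Tr}\mathbf A),\qquad\sqrt{Y_N}=\frac{\|\mathbf G\|_2}N\,\sqrt N\|\mathbf Ax\|.$$
Condition on $z$ and on the matrix, and apply Lemma 5.2. It follows that (3) holds as soon as
$$\|\mathbf A^2\|_2+|\operatorname{Tr}\mathbf A^2|+N^{-1/2}|\operatorname{Tr}\mathbf A|\to0\quad\text{in probability}.\tag{10}$$

At a Lebesgue point of $\rho$ with $\rho(z)>0$, we have $\int\rho(\lambda)|z-\lambda|^{-2}d^2\lambda=\infty$. Schur's inequality gives $\|\mathbf G\|_2^2\ge\sum_k|z-\lambda_k|^{-2}$. Truncating the summand and using the convergence of the empirical measure, we obtain
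$$\|\mathbf G\|_2^2/N\to\infty\quad\text{in probability}.\tag{11}$$
By (9) and the absolute continuity of $\rho(z)d^2z$, the variables $N^{-1}\operatorname{Tr}\mathbf G$ and $N^{-1}\operatorname{Tr}\mathbf G^2$ are tight. With (11), this disposes of the last two terms in (10).

Since $\mathbf G'=-\mathbf G^2$, Lemma 5.1 gives (4). Where $\|\mathbf G\|_2\ge T$, the integrand of (4) is at least $T^2\|\mathbf A^2\|_2^2/4$. Choosing $T^2=nN$ yields
$$\operatorname{area}\{z:\|\mathbf G\|_2^2\ge nN,\ \|\mathbf A^2\|_2\ge\varepsilon\}\le\frac{4\pi}{n\varepsilon^2}.$$
Let $N\to\infty$, use (11), and then let $n\to\infty$. This proves (10), hence (3).

Smoothing the kernel $1/(z-\lambda)$ at distance $\delta$ changes $\mathfrak g^N$ and $\mathfrak g$ by $O(\delta)$ in $L^1(d^2z)$. Therefore $\mathbb E|\mathfrak g^N-\mathfrak g|\to0$ in $L^1_{\rm loc}$. So every sequence of dimensions has a subsequence along which, for almost every $z$ with $\rho(z)>0$, both $\Delta_N(z)$ and $\mathbb E|\mathfrak g^N(z)-\mathfrak g(z)|$ tend to $0$.

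If $\mathbf G_{11}(z)\to W_z$ in law at such a point, then along this subsequence
$$\mathbb E\,e^{-|\omega|^2Y_N(z)/4}\to\mathbb E\,e^{i\operatorname{Re}(\bar\omega(W_z-\mathfrak g(z)))},\qquad\omega\in\mathbb C.\tag{12}$$
By the continuity theorem for Laplace transforms, $Y_N(z)$ converges in law to some $Y_z$, and $W_z\sim\mathcal N_{\mathbb C}(\mathfrak g(z),Y_z)$. ∎

### 5.3 Proof of Theorem 2.2

We may assume $\ell_N\le N$. Put $L=\lceil N\ell_N^{-1/4}\rceil$, so that $N^{3/4}\le L=o(N)$.

#### 5.3.1 One ring

The building block is a cyclic shift conjugated by a diagonal matrix, as in the imaginary gauge transformation of Hatano and Nelson [8]. Fix $a>0$ and a disk in $\mathbb D$ with centre $z_0$ and radius $\varepsilon<1$. Let
$$\tau=\sqrt{a\varepsilon N},\qquad b=\Big\lfloor\frac{\log\tau}{\log(1/\varepsilon)}\Big\rfloor=O(\log N).$$
For large $N$, define $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_L)$ by
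$$\theta_{1+j}=\tau^{-1}\varepsilon^{-j},\qquad\theta_{L-j}=\tau\varepsilon^j\qquad(0\le j\le b),$$
and $\theta_i=1$ for all other $i$. Let $\Pi e_i=e_{i+1}$, with indices modulo $L$, and set
$$\mathbf J=z_0\mathbf 1+\varepsilon\,\Theta\Pi\Theta^{-1}.$$

All the ratios $\theta_{i+1}/\theta_i$, including $\theta_1/\theta_L$, are at most $1/\varepsilon$. Hence $\|\mathbf J\|\le2$. The eigenvectors of $\Pi$ have entries of modulus $L^{-1/2}$, so every self-overlap of $\mathbf J$ equals
$$L^{-2}\sum_i\theta_i^2\sum_i\theta_i^{-2}=O(N^2/L^2)=O(\ell_N^{1/2}).\tag{13}$$

Let $z\in\mathbb D$ and $w=z-z_0$, with $|w|\ne\varepsilon$. The matrix
$$(w\mathbf 1-\varepsilon\Pi)^{-1}=\frac1{w^L-\varepsilon^L}\sum_{n=0}^{L-1}w^{L-1-n}\varepsilon^n\Pi^n$$
has norm at most $\big||w|-\varepsilon\big|^{-1}$. Conjugating it by $\Theta$ gives $(z\mathbf 1-\mathbf J)^{-1}$, whose trace is therefore $O(L)$. For $0\le i,j\le b$ we find
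$$[(z\mathbf 1-\mathbf J)^{-1}]_{L-i,\,1+j}=\frac{aN\,w^iw^j}{(w/\varepsilon)^L-1}.\tag{14}$$
Every other entry lies in a row with $\theta\le1$ or in a column with $\theta\ge1$. The squared moduli of those entries sum to $O(\sum_i\theta_i^{-2}+\sum_i\theta_i^2)=O(N)$.

The block (14) has rank one and does not meet the diagonal. If $|w|>\varepsilon$ it tends to zero, because $L\gg\log N$. Consequently
$$(z\mathbf 1-\mathbf J)^{-1}=-1_{|w|<\varepsilon}\,\frac{aN}{1-|w|^2}\,uv^*+\mathbf B,\qquad|\operatorname{Tr}\mathbf B|+\|\mathbf B\|_2=o(N),\tag{15}$$
with $u,v$ orthonormal. All of this remains true if $\Pi$ is multiplied by a complex number of modulus one.

#### 5.3.2 Assembling the rings

Fix $q\ge1$, finitely many disjoint disks $D_j\subset\mathbb D$ of radius less than $1$ with centres $z_j$, and numbers $a_j>0$. Put
$$h(z)=\sum_j\frac{a_j\,1_{D_j}(z)}{1-|z-z_j|^2}.\tag{16}$$
On each $D_j$ place $q$ rings with $a=a_j/\sqrt q$, multiplying their shifts by independent uniform phases. Complete their direct sum to size $N$ with a diagonal block of independent uniform points of $\mathbb D$.

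For large $N$ this matrix has simple eigenvalues, norm at most $2$ and, by (13), self-overlaps at most $\ell_N$. Moreover, all but at most $N\ell_N^{-1/8}$ of its eigenvalues are independent uniform points, which implies the circular law. These requirements define admissibility in Lemma 5.3.

The blocks contribute independently to $N^{-1}\eta^*\mathbf G(z)\eta$. The contribution of the diagonal block tends to $\bar z$ by the law of large numbers. By (8) and (15), for $z$ off the boundary circles, the contribution of the rings converges in law to
$$-\frac{h(z)}{\sqrt q}\sum_{i=1}^q\bar\xi_i\xi_i'\ \sim\ \mathcal N_{\mathbb C}(0,h(z)^2\Gamma_q).\tag{17}$$
Here the $\xi_i,\xi_i'$ are independent standard complex Gaussians, and $\Gamma_q=q^{-1}\sum_i|\xi_i|^2$.

By Vitali's covering theorem with small disks, the functions (16) approximate every nonnegative measurable function in measure. Lemma 5.3 with $V_z=0$ concludes the proof. ∎

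If the diagonal block is replaced by a Ginibre matrix, its contribution converges to (1). The same argument with $V_z=(1-|z|^2)/\mathcal E$ then proves the last remark of Section 3.

### 5.4 Proof of Theorem 2.3

Suppose the conclusion fails. Then there are $K,p>0$ such that the events $\Omega_N=\{N^{-1}\sum_k\kappa_k\le K\}$ have probability at least $p$ along a subsequence. By (12), we may assume that along it $Y_N(z)\to\beta(z)/\mathcal E$ in law, with $\beta(z)>0$, on a set of positive area.

By (2) and (9),
$$\int_{|z|<R}\mathbb E\big[1_{\Omega_N}\|\mathbf G(z)\|_1/N\big]\,d^2z\le2\pi RK.$$
Fatou's lemma and Markov's inequality now provide a point $z$ of that set, a constant $K'$ and a further subsequence along which $\mathbb P(\|\mathbf G(z)\|_1\le K'N)\ge p/2$.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $\mathbf G(z)/N$, completed by zeros. Since $Y_N=(1+o_P(1))\|\mathbf G\eta\|^2/N^2$, for each $t>0$ we have
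$$\lim_N\mathbb E\prod_j(1+ts_j^2)^{-1}=\int_0^\infty e^{-y-t\beta/y}\,dy\le2e^{-\sqrt{2t\beta}}.\tag{18}$$

The set $\mathcal K$ of nonincreasing nonnegative sequences with sum at most $K'$ is compact in $\ell^2$, and the product in (18) is continuous on it. The laws of $(s_j)$ restricted to $\mathcal K$ therefore have a limit point $\nu$, of mass $|\nu|\ge p/2$. By Jensen's inequality, the logarithm of the left side of (18) is at least
$$\log|\nu|-\frac1{|\nu|}\int\sum_j\log(1+ts_j^2)\,d\nu.$$
We have $t^{-1/2}\log(1+ts_j^2)\le s_j$, and the left side of this inequality tends to $0$ as $t\to\infty$. By dominated convergence, the last display is $-o(\sqrt t)$. This contradicts (18). ∎

### 5.5 Proof of Theorem 3.1

Write
$$f(z)=x^*\mathbf G(z)x=\sum_k\frac{c_k}{z-\lambda_k},\qquad N|c_k|^2=\frac{\mathcal O_{kk}}N\cdot N|r_k^*x|^2\cdot N|l_k^*x|^2.$$
When $\mathcal O_{kk}\ge\sqrt N$, the vectors $r_k$ and $l_k$ are asymptotically orthogonal. On the complementary event, $N|c_k|^2=o_P(1)$. Thus (A) implies, for a uniform index $k$,
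$$(\lambda_k,N|c_k|^2)\xrightarrow{\mathcal L}(\lambda,S\mathcal E\mathcal E').\tag{19}$$
We must show that the other poles cannot screen a typical pole. We use the classical length–area method.

#### 5.5.1 Most poles are not screened

Fix open disks $B\Subset B'\Subset D$, and parameters $\delta\in(0,1)$ and $T>0$. An index $k$ with $\lambda_k\in B$ is *good* if the following three conditions hold, and *bad* otherwise.

1. No other eigenvalue lies within $2\delta/\sqrt N$ of $\lambda_k$.
2. $N|c_k|^2\le T^2$.
3. For some $t\in[\delta^2/\sqrt N,\delta/\sqrt N]$, we have $|f|\le T$ on the circle $C_t=\{|z-\lambda_k|=t\}$.

Let $\psi=\arctan(|f|/T)$. Lemma 5.1 gives $\int|\nabla\psi|^2d^2z\le\pi N$.

Suppose that $k$ satisfies condition 1 but not condition 3. Each circle $C_t$ then contains a point where $\psi>\pi/4$. If it also contains a point where $|f|\le T/2$, then $\psi<\pi/6$ at that point, and so $\int_{C_t}|\nabla\psi|\,|dz|\ge\pi/6$. Otherwise $|f|>T/2$ on all of $C_t$. Using Cauchy–Schwarz in the first case and $Nt^2\ge\delta^4$ in the second, we get
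$$\int_{C_t}\Big(|\nabla\psi|^2+N\delta^{-4}1_{|f|>T/2}\Big)|dz|\ge\frac{\pi}{72\,t}.$$
Integrate over $t$ and sum over these indices, whose annuli are disjoint. For large $N$, their proportion is at most
$$\frac{72}{\log(1/\delta)}\Big(1+\frac{\operatorname{area}\{z\in B':|f|>T/2\}}{\pi\delta^4}\Big).$$

The upper limit of the expected area is at most $\int_{B'}\mathbb P(|W_z|\ge T/2)\,d^2z$, which vanishes as $T\to\infty$. Condition 1 is controlled by (B), and condition 2 by (19). So for each $n$ we can choose first $\delta=\delta_n$ and then $T=T_n$ such that
$$\limsup_{N\to\infty}\mathbb P(k\text{ is bad})\le2^{-n}.$$

Along a subsequence, the measures $\mathbb P(k\text{ is bad},\ \lambda_k\in\cdot)$ converge vaguely to a measure dominated by $\rho(z)d^2z$. Its density $e_n$ satisfies $\int e_n\le2^{-n}$. In particular $e_n\to0$ almost everywhere.

#### 5.5.2 The contribution of the good poles

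Let $k$ be good and put $H_n=T_n(1+\delta_n^{-2})$. By the maximum principle, $|f(z)-c_k/(z-\lambda_k)|\le H_n$ inside the circle of condition 3. For every $r>0$, it follows that $|f|\ge r$ on the disk
$$|z-\lambda_k|\le\frac{|c_k|}{r+H_n},$$
whose radius is at most $\delta_n^2/\sqrt N$. These disks are disjoint. For $0\le\varphi\in C_c(B)$ and $K>0$, we deduce that
$$\int\varphi\,1_{|f|\ge r}\,d^2z\ge\frac{\pi}{(r+H_n)^2}\,\frac1N\sum_{k\text{ good}}\varphi(\lambda_k)\min(N|c_k|^2,K)-o(1),$$
with a deterministic error term.

Take expectations and pass to the limit along the subsequence. On the left we use the portmanteau theorem and the reverse Fatou lemma, and on the right we use (19). Since $\varphi$ is arbitrary, for almost every $z\in B$ and all positive integers $r,n,K$,
$$(r+H_n)^2\,\mathbb P(|W_z|\ge r)\ge\pi\rho(z)\,\mathbb E[\min(S\mathcal E\mathcal E',K)\mid\lambda=z]-\pi Ke_n(z).$$
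Let $r$, then $n$, then $K$ tend to infinity. Monotonicity in $r$ handles non-integer values. Covering $D$ by countably many disks $B$ gives (5). ∎

### 5.6 Proof of Theorem 3.2

Fix $q\ge1$ and a nonnegative $h\in C_c^\infty(\mathbb D)$. We build a twin with $\operatorname{rank}(\mathbf M-\mathbf X)\le4q$ whose limit law, at every $z\in\mathbb D$, is
$$\mathcal N_{\mathbb C}\Big(\bar z,\ \frac{1-|z|^2}{\mathcal E}+h(z)^2\Gamma_q\Big).\tag{20}$$
The theorem then follows from Lemma 5.3. In this subsection $\mathbf G,r_k,l_k,\kappa_k$ refer to $\mathbf X$, and constants may depend on $q$ and $h$.

#### 5.6.1 The construction

Let $\mathcal I=\{k:\sqrt N/\log N\le\kappa_k\le\sqrt N\log N\}$. By (G2), $|\mathcal I|/N\to1$ in probability. If $|\mathcal I|<N/2$, we put $\mathbf M=\mathbf X$.

Otherwise let $m=\lfloor|\mathcal I|/(3q)\rfloor$. Choose uniformly at random $3q$ disjoint subsets $I_i^-,I_i,I_i^+$ ($1\le i\le q$) of $\mathcal I$, each of size $m$, and choose independent uniform signs $\sigma_k$. For $k\in I_i$ put
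$$\alpha_k=\frac N{m\sqrt q}\Big(\bar\partial h(\lambda_k)-\frac1m\sum_{j\in I_i}\bar\partial h(\lambda_j)\Big).$$
These numbers are bounded, and they sum to zero on each $I_i$. Define
$$u_i=\frac1{\sqrt m}\sum_{k\in I_i^-}\sigma_kr_k,\qquad v_i=\frac1{\sqrt m}\sum_{k\in I_i^+}\sigma_kl_k,$$
$$a_i=\sum_{k\in I_i}\sigma_k\sqrt{\kappa_k}\,l_k,\qquad b_i=\sum_{k\in I_i}\sigma_k\sqrt{\kappa_k}\,\alpha_kr_k,$$
and $\mathbf K=\sum_{i=1}^q(u_ia_i^*+b_iv_i^*)$.

Biorthogonality and the identity $a_i^*b_i=\sum_{I_i}\alpha_k=0$ give $\mathbf K^2=0$. Thus
$$\mathbf M=(\mathbf 1+\mathbf K)\mathbf X(\mathbf 1-\mathbf K)$$
is similar to $\mathbf X$. The difference $\mathbf M-\mathbf X=(\mathbf K\mathbf X-\mathbf X\mathbf K)(\mathbf 1-\mathbf K)$ has rank at most $4q$.

#### 5.6.2 The self-overlaps

Averaging over the signs gives
$$\|u_i\|+\|v_i\|=O_P(1),\qquad\|a_i\|^2+\|b_i\|^2=O_P(N^{3/2}\log N).\tag{21}$$
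The only nonzero vectors among the $\mathbf Kr_k$ and the $l_k^*\mathbf K$ are
$$\mathbf Kr_k=\frac{\sigma_ku_i}{\sqrt{\kappa_k}},\quad l_k^*\mathbf K=\frac{\sigma_k\alpha_kv_i^*}{\sqrt{\kappa_k}}\quad(k\in I_i),$$
$$\mathbf Kr_k=\frac{\sigma_kb_i}{\sqrt m\,\kappa_k}\quad(k\in I_i^+),\qquad l_k^*\mathbf K=\frac{\sigma_ka_i^*}{\sqrt m\,\kappa_k}\quad(k\in I_i^-).$$
By (21), the maximum of their norms is $O_P(N^{-1/4}\log^{3/2}N)$. Since
$$\mathcal O_{kk}(\mathbf M)=\kappa_k^2\,\|(\mathbf 1+\mathbf K)r_k\|^2\,\|l_k^*(\mathbf 1-\mathbf K)\|^2,$$
the bound (6) holds with probability tending to one. When it fails, we reset $\mathbf M=\mathbf X$. Then (6) holds almost surely, and no limit law is affected.

#### 5.6.3 The resolvent

Fix $z\in\mathbb D$. The $r_k$ and $l_k$ are eigenvectors of $\mathbf G$, so biorthogonality gives
$$(z\mathbf 1-\mathbf M)^{-1}=\mathbf G+(\mathbf K\mathbf G-\mathbf G\mathbf K)-\sum_{i=1}^q\Big(\sum_{k\in I_i}\frac{\alpha_k}{z-\lambda_k}\Big)u_iv_i^*.\tag{22}$$

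The random sample $(\lambda_k)_{k\in I_i}$ obeys the circular law. By (G1), the eigenvalues within $\delta$ of $z$ contribute at most $2\delta$ to the mean of $N^{-1}\sum_k|z-\lambda_k|^{-1}$. Using $\int\bar\partial h\,d^2\lambda=0$ and the Cauchy–Pompeiu formula, we obtain, in probability,
$$\frac1N\sum_{k\in I_i}\frac{\alpha_k}{z-\lambda_k}\longrightarrow\frac1{\pi\sqrt q}\int\frac{\bar\partial h(\lambda)}{z-\lambda}\,d^2\lambda=\frac{h(z)}{\sqrt q}.\tag{23}$$

Again by (G1), with probability at least $1-1/N$ no eigenvalue lies within $1/N$ of $z$. Integrating the one-point bound outside that disk gives $\sum_k|z-\lambda_k|^{-2}=O_P(N\log N)$. Averaging over the signs, we get
$$\|\mathbf Gu_i\|^2+\|v_i^*\mathbf G\|^2=O_P(\log N),\qquad\|a_i^*\mathbf G\|^2+\|\mathbf Gb_i\|^2=O_P(N^{3/2}\log^2N).\tag{24}$$
With (21), this shows that the traceless matrix $\mathbf K\mathbf G-\mathbf G\mathbf K$ has Hilbert–Schmidt norm $O_P(N^{3/4}\log N)$. From (8), (22) and (23) we conclude that
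$$\frac1N\eta^*(z\mathbf 1-\mathbf M)^{-1}\eta=\frac1N\eta^*\mathbf G\eta-\frac{h(z)}{\sqrt q}\sum_{i=1}^q(\eta^*u_i)(v_i^*\eta)+o_P(1).\tag{25}$$

#### 5.6.4 Independence of the two terms

The first term on the right of (25) converges to the Student law (1).

This implies $\|\mathbf G\|_2=O_P(N)$. Indeed, $\mathfrak g^N(z)$ is tight by (G1), so $\eta^*\mathbf B\eta/N$ is tight for $\mathbf B=\mathbf G-\mathfrak g^N\mathbf 1$. By the moment bounds of Section 5.1 and the Paley–Zygmund inequality, $|\eta^*\mathbf B\eta|\ge\|\mathbf B\|_2/2$ with conditional probability bounded below by a constant.

Let $\mathbb E_\sigma$ denote the average over the signs. By (G3),
$$\mathbb E_\sigma|u_i^*u_j-\delta_{ij}|^2\le\frac{2\|\mathbf R\|_2^2}{m^2}=o_P(1),\qquad\mathbb E_\sigma\|u_i^*\mathbf G\|^2\le\frac{\|\mathbf R\|_2\|\mathbf G\|_2^2}m=o_P(N^2).$$
The same bounds hold for $v_i^*v_j-\delta_{ij}$ and $\mathbf Gv_i$, with $\mathbf L$ in place of $\mathbf R$. Also $v_i^*u_j=0$. So the $2q$ vectors $u_i,v_i$ are asymptotically orthonormal. Together with (24), these bounds show that the orthogonal projection $\mathbf Q$ onto their span satisfies
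$$\|\mathbf Q\mathbf G\|_2+\|\mathbf G\mathbf Q\|_2=o_P(N).$$

The matrix $\mathbf G-(\mathbf 1-\mathbf Q)\mathbf G(\mathbf 1-\mathbf Q)$ has rank at most $4q$. Its Hilbert–Schmidt norm and its trace are therefore both $o_P(N)$. By (8), we may replace $\eta$ by $(\mathbf 1-\mathbf Q)\eta$ in the first term on the right of (25).

Up to $o_P(1)$, the variables $u_i^*\eta$ and $v_i^*\eta$ are the coordinates of $\mathbf Q\eta$ in the Gram–Schmidt basis of its range. These coordinates are standard Gaussians, independent of $\mathbf X$, of the subsets and signs, and of $(\mathbf 1-\mathbf Q)\eta$. The second term in (25) thus converges to (17), independently of the first. This proves (20). ∎

### 5.7 Proof of Corollary 3.3

By (6), a twin satisfies (A) and (B) with $\pi\tilde{\mathcal O}_*(z)=1-|z|^2$. Under the law (1), $\mathbb P(|W-c|\ge r)=\beta/(\beta+r^2)$. Theorem 3.1 therefore shows that the first statement implies the second.

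For the converse we use the self-decomposability of the inverse gamma law [7], in the following form. A squared Bessel process of dimension $0$ started from $2\beta$ is absorbed at $0$ by time $t$ with probability $e^{-\beta/t}$ [11, Chapter XI]. Its absorption time thus has the law of $\beta/\mathcal E$.

Let $Y_z$ be the time this process takes to descend from $2\beta(z)$ to $2(1-|z|^2)$. The strong Markov property gives
$$\frac{\beta(z)}{\mathcal E}\overset{\mathcal L}=\frac{1-|z|^2}{\mathcal E}+Y_z,$$
with independent terms on the right. Apply Theorem 3.2 to this profile. ∎

### 5.8 Lemmas

The first lemma is the standard formula for the Fubini–Study area of a rational curve, with one nonnegative term dropped.

**Lemma 5.1.** *Let $F=Q/p$, where $p$ is a scalar polynomial of degree $N$ and $Q$ is a polynomial of lower degree with values in a finite-dimensional Hilbert space. For every $T>0$,*
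$$\int_{\mathbb C}\frac{T^2\|F'\|^2}{(T^2+\|F\|^2)^2}\,d^2z\le\pi N.$$

*Proof.* Cancel the common zeros of $p$ and $Q$, leaving $p$ with degree $d\le N$. Then $V=\log(T^2|p|^2+\|Q\|^2)$ is smooth, and its radial derivative is $2d/|z|+O(|z|^{-2})$ at infinity. Green's formula gives $\int\partial\bar\partial V\,d^2z=\pi d$. Away from the zeros of $p$, the Cauchy–Schwarz inequality gives
$$\partial\bar\partial V=\frac{(T^2+\|F\|^2)\|F'\|^2-|\langle F,F'\rangle|^2}{(T^2+\|F\|^2)^2}\ge\frac{T^2\|F'\|^2}{(T^2+\|F\|^2)^2}.\qquad∎$$

**Lemma 5.2.** *Along a sequence of dimensions $N\to\infty$, let $\mathbf A$ be deterministic matrices with $\|\mathbf A\|_2=1$ and*
$$\|\mathbf A^2\|_2+|\operatorname{Tr}\mathbf A^2|+N^{-1/2}|\operatorname{Tr}\mathbf A|\to0.$$
*Then the Kolmogorov distance between the laws of $Nx^*\mathbf Ax-\operatorname{Tr}\mathbf A$ and $\sqrt N\|\mathbf Ax\|\,\xi$ tends to $0$.*

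*Proof.* Let $\eta'$ be an independent copy of $\eta$, and put $Z=\eta^*\mathbf A\eta-\operatorname{Tr}\mathbf A$ and $Z'=\eta'^*\mathbf A\eta$. The first variable in the statement is $Z+o_P(1)$. The second is $\|\mathbf A\eta\|\xi+o_P(1)$, and $\|\mathbf A\eta\|\xi$ has the law of $Z'$.

It suffices to argue along a subsequence on which $\|\mathbf A\eta\|^2$ converges in law to some $Y$. We have $\mathbb Ee^{-tY}=\lim\det(\mathbf 1+t\mathbf A^*\mathbf A)^{-1}\le(1+t)^{-1}$. So $Y>0$ almost surely, and the limit $\sqrt Y\xi$ of $Z'$ has a density.

Fix $\omega\in\mathbb C$. The variable $\operatorname{Re}(\bar\omega Z)$ is centred, and its cumulants of order $j\ge2$ are $(j-1)!\operatorname{Tr}\mathbf H^j$, where $\mathbf H=(\bar\omega\mathbf A+\omega\mathbf A^*)/2$. The same holds for $Z'$, with $\mathbf A$ replaced by
$$\mathbf A_0=\begin{pmatrix}0&\mathbf A\\0&0\end{pmatrix}.$$

Expand both traces into words in the matrix and its adjoint. Cyclically alternating words have the same trace for $\mathbf A$ and $\mathbf A_0$. Every other word has trace zero for $\mathbf A_0$. For $\mathbf A$, its trace is at most $\max(|\operatorname{Tr}\mathbf A^2|,\|\mathbf A^2\|_2)$ in modulus. Hence the cumulants of $\operatorname{Re}(\bar\omega Z)$ and $\operatorname{Re}(\bar\omega Z')$ differ by $o(1)$.

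These cumulants are bounded by $(j-1)!|\omega|^j$, so the method of moments applies and $Z\to\sqrt Y\xi$ in law as well. Convergence in law to a limit with a density implies uniform convergence of the distribution functions. ∎

In the last lemma, "admissible" stands for a property of the law of an $N\times N$ matrix that is preserved by finite mixtures and can be met for every $N$. As before, $\Gamma_q$ is the mean of $q$ independent exponential variables of mean $1$. Sums of variances are sums of independent variables.

**Lemma 5.3.** *Let $(V_z)$ be a variance profile. Let $\mathcal F$ be a set of functions that is dense, for convergence in measure, among the nonnegative measurable functions on $\mathbb D$. Suppose that for each $h\in\mathcal F$ and $q\ge1$ some ensemble, admissible for all large $N$, satisfies*
$$\mathbf G_{11}(z)\xrightarrow{\mathcal L}\mathcal N_{\mathbb C}(\bar z,V_z+h(z)^2\Gamma_q)\quad\text{for almost every }z\in\mathbb D.$$
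*Then, for each variance profile $(Y_z)$, some ensemble admissible for all $N$ has the limit $\mu_z=\mathcal N_{\mathbb C}(\bar z,V_z+Y_z)$ for almost every $z\in\mathbb D$.*

*Proof.* We measure distances between laws in the bounded Lipschitz metric. Let $F(z,\cdot)$ be the quantile function of $Y_z$. For each $z$, the uniform mixture of the laws $\mathcal N_{\mathbb C}(\bar z,V_z+F(z,j/(J+1)))$, $1\le j\le J$, tends to $\mu_z$ as $J\to\infty$.

Approximate each function $F(\cdot,j/(J+1))^{1/2}$ in measure by an element of $\mathcal F$, and use that $\Gamma_q\to1$ in probability. For every $n$ we obtain a finite mixture $\mathbf M^{(n)}$ of the given ensembles whose limit law is within $1/n$ of $\mu_z$ outside a set of area $2^{-n}$.

By Egorov's theorem there are integers $N_1<N_2<\cdots$ and sets $E_n$ of area at most $2^{1-n}$ with the following property. For all $N\ge N_n$, the ensemble $\mathbf M^{(n)}$ is admissible, and the law of its entry $\mathbf G_{11}(z)$ is within $2/n$ of $\mu_z$ for every $z\notin E_n$.

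Use $\mathbf M^{(n)}$ for $N_n\le N<N_{n+1}$, and any admissible law for $N<N_1$. By the Borel–Cantelli lemma, almost every $z$ belongs to only finitely many $E_n$. ∎
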